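# Sharp uniform convergence of penalized splines for functional data with any number of knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the exact order of the maximal uniform risk of the penalized spline estimator of a functional mean, for general weights, any number of knots and errors with finitely many moments. For the covariance function we derive uniform rates under the usual additive tensor product penalties, a case left open by Xiao (2020), and show that they are minimax optimal under random design. Both results follow from a supremum norm stability theorem for tensor product P-splines, valid in every dimension and for every penalty order.

*Keywords:* covariance function; functional data analysis; heavy tails; penalized splines; uniform convergence

## 1. Introduction

Most analyses of functional data begin by smoothing the mean and covariance functions. Rates for local linear smoothers are given in [18,28], and minimax rates in $L_2$ in [6,27]. Under a common design, minimax rates in the supremum norm were found in [2,3] and attained by local polynomials. Under random design, [4,5] give uniform Gaussian approximations for unpenalized splines.

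For penalized splines there is a general $L_2$ theory [16], and there are uniform bounds for univariate regression [12,23,26]. The work closest to ours is Xiao [24]. In the notation introduced below, its uniform rate for the mean is
$$h^{p\wedge m}+\lambda b^{-q}+\{(\tau_1/b+\tau_2)\log n\}^{1/2}.\tag{1.1}$$
With $N\ge2$ random points per curve, the number $K$ of basis functions must satisfy $K^4\log n=o(nN)$ and $K^2\log n=o(n)$. For the covariance, [24] treats a sandwich penalty and leaves open the uniform rates for the additive penalties of [14,22]. We go beyond these results in four ways.

First, we prove that tensor product P-splines are stable in the supremum norm, with constants free of the number of knots and the smoothing parameter (Theorem 2.1). The empirical Gram matrix may be singular and the design density need not be continuous.

Second, we replace (1.1) by matching upper and lower bounds (Theorem 3.2), with no upper restriction on $K$. For Hölder continuous paths the logarithm multiplying $\tau_2$ disappears, as it does for the estimators in [2,4]. The bounds also identify the exact moment threshold for the optimal sparse rate.

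Third, we settle the question on additive penalties (Theorem 4.1) and prove minimax optimality for all sampling frequencies under random design (Theorem 4.2).

Finally, we reduce the squared shrinkage bias in the $L_2$ theorems of [24] for the mean by a factor $b$ when $p\ge q+1/2$ (Theorem 3.1).

Our bounds are uniform over Hölder balls and hold in expectation or in probability. We do not claim the almost sure versions given in [24].

The proofs borrow several ideas. Conjugation by exponential weights comes from Combes and Thomas [8] and Davies [9], and the passage from $\ell_2$ to $\ell_\infty$ invertibility is in the spirit of Jaffard [17]. Our design condition is modeled on the Kato class [1]. The reduction to local increments of an empirical process follows Li and Hsing [18].

### 1.1. Functional data model

We observe
$$Y_{ij}=\mu(T_{ij})+e_{ij},\qquad e_{ij}=X_i(T_{ij})+\epsilon_{ij},\qquad 1\le j\le N_i,\quad 1\le i\le n,$$
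where $T_{ij}\in\mathcal T=[0,1]$ and the $N_i$ are non-random. The $X_i$ are i.i.d. centered continuous processes with covariance function $\sigma$. The errors are independent and centered, and need not be identically distributed. Processes, errors and design points are mutually independent.

### 1.2. Notation

For functions, $\|\cdot\|$ is the supremum norm. For real $p>0$, $\|\cdot\|_{\mathcal H^p}$ is the Hölder norm based on derivatives of total order at most $\lceil p\rceil-1$. For vectors, $\|\cdot\|_\infty$ is the maximum norm, and for matrices it is the maximal absolute row sum. A prime denotes transposition, and a box is a product of intervals.

We write $a\preceq a'$ if $a\le Ca'$, and $a\simeq a'$ if also $a'\preceq a$. Constants depend only on the fixed quantities $d,m,q,p,\tau,\alpha,c_\rho,c_W$ introduced below.

### 1.3. Organization of the paper

Section 2 defines the estimators and states the stability theorem. Sections 3 and 4 treat the mean and the covariance. The proofs are in the Appendix.

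## 2. Penalized spline estimators

### 2.1. Mean function estimation

Let $B=(B_1,\dots,B_K)'$ be the B-splines of order $m\ge1$ on $\mathcal T$ with knots in $h\mathbb Z$, where $h=1/(K-m+1)$. Let $\Delta_j$ be the matrix of $j$th differences. For a penalty order $q\ge1$ and $\lambda\ge0$, put
$$P=h^{1-2q}\Delta_q'\Delta_q,\qquad b=h\vee\lambda^{1/(2q)},\qquad \beta=h^{p\wedge m}+\lambda b^{(p\wedge q)-2q}.$$
With this scaling of $P$, $b$ is the effective bandwidth, written $h_e$ in [24]. Throughout, $b$ is below a small constant depending on $m$ and $q$.

Given weights $w_i>0$ with $\sum_iN_iw_i=1$, the P-spline estimator [13] is $\widehat\mu=B'\widehat\theta$, where $\widehat\theta$ minimizes
$$\sum_{i,j}w_i\{Y_{ij}-B(T_{ij})'\theta\}^2+\lambda\theta'P\theta .$$

### 2.2. Covariance function estimation

The covariance estimator has its own $K$ and $\lambda$, for which we reuse the same symbols. Let $\widetilde e_{ij}=Y_{ij}-\widehat\mu(T_{ij})$, where $\widehat\mu$ may now be any estimator. Given $v_i>0$ with $\sum_iN_i(N_i-1)v_i=1$, let $\widehat\sigma(x_1,x_2)=\{B(x_1)\otimes B(x_2)\}'\widehat\theta$, where $\widehat\theta$ minimizes
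$$\sum_iv_i\sum_{j\ne k}\big[\widetilde e_{ij}\widetilde e_{ik}-\{B(T_{ij})\otimes B(T_{ik})\}'\theta\big]^2+\theta'P_\sigma\theta .$$
The *additive* penalty is $P_\sigma=\lambda(G\otimes P+P\otimes G)$. The *sandwich* penalty [25] adds $\lambda^2P\otimes P$. Here $G=hW$, where $W$ is any symmetric matrix, possibly data dependent, with bandwidth at most $c_W$ and eigenvalues in $[c_W^{-1},c_W]$.

In the additive case, $W=I$ gives the penalty of [14], and $G=\int BB'$ gives the integrated marginal penalties from which [22] starts. The estimator of [24] uses the sandwich penalty with the empirical Gram matrix as $G$. It is covered whenever that matrix has eigenvalues of order $h$.

### 2.3. Stability in the supremum norm

Both estimators are cases of one construction on $\mathcal T^d$. Let $\mathbf B(x)=\bigotimes_{j\le d}B(x_j)$, $\mathbf W=W^{\otimes d}$ and $A=\lambda P/h$, with $W=I$ when $d=1$. Define
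$$\mathbf A=\sum_{j=1}^dW^{\otimes(j-1)}\otimes A\otimes W^{\otimes(d-j)}\quad\text{(additive)},\qquad \mathbf A=(W+A)^{\otimes d}-\mathbf W\quad\text{(sandwich)}.$$
For a finite signed measure $\zeta$ put
$$y_\zeta=h^{-d}\!\int\mathbf B\,d\zeta,\qquad M_\zeta=h^{-d}\!\int\mathbf B\mathbf B'd\zeta,\qquad H_\zeta=M_\zeta+\mathbf A,\qquad R=(\mathbf W+\mathbf A)^{-1}.$$
The design measure $\nu$ has mass $w_i$ at each $T_{ij}$ when $d=1$, and mass $v_i$ at each $(T_{ij},T_{ik})$, $j\ne k$, when $d=2$. Multiplying each mass by its response gives a measure $\eta$. The estimator is then $\widehat f=\mathbf B'H_\nu^{-1}y_\eta$.

Let $\Pi$ be the law of a vector $\mathbf t=(t_1,\dots,t_d)$ of standard exponential variables, all equal in the additive case and independent in the sandwich case. With $b_t=1\wedge\{h\vee(\lambda t)^{1/(2q)}\}$, define
$$\Omega_\zeta(\mathbf t)=\sup_{|I_j|\le b_{t_j}}\frac{|\zeta(I_1\times\dots\times I_d)|}{b_{t_1}\cdots b_{t_d}},\qquad D(\zeta)=\int\Omega_\zeta\,d\Pi ,$$
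where the $I_j$ are intervals. The seminorm $D$ will measure both the irregularity of the design and the size of the noise.

**Theorem 2.1 (Stability in every dimension).** *Let $\varrho$ be a measure on $\mathcal T^d$ with density in $[c_\rho^{-d},c_\rho^d]$. There is $c_0>0$ such that, for every finite positive measure $\nu$ with $D(\nu-\varrho)\le c_0$, the matrix $H_\nu$ is invertible and*
$$\|H_\nu^{-1}y\|_\infty\simeq\|Ry\|_\infty\quad\text{for all }y.\tag{2.1}$$
*Moreover, for every finite signed measure $\eta$ and every $f$ with $\|f\|_{\mathcal H^p}\le1$,*
$$\|\widehat f-f\|\preceq\beta+D(\eta-f\nu).\tag{2.2}$$

To evaluate $D$, let $\omega_\zeta(\ell)$ be the supremum of $|\zeta(I)|$ over boxes $I$ with sides at most $\ell$. Splitting boxes gives $\Omega_\zeta(\mathbf t)\le\omega_\zeta(b)\prod_j(b^{-1}+b_{t_j}^{-1})$. Also,
$$b(t\wedge1)^{1/(2q)}\le b_t\le b(1\vee t).\tag{2.3}$$
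Hence
$$D(\zeta)\preceq b^{-d}\omega_\zeta(b)\quad\text{if $2q>d$ or the penalty is of sandwich type.}\tag{2.4}$$
For $d\le2$ this leaves only the additive penalty with $d=2$ and $q=1$, which we call the *critical case*. There we use the definition $D(\zeta)=\int_0^\infty e^{-t}b_t^{-2}\omega_\zeta(b_t)\,dt$ directly.

## 3. Asymptotic properties of the mean function estimator

**Assumption 1.** For some $\tau>2$, $\mathbb E\|X_i\|^\tau\le1$ and $\mathbb E|\epsilon_{ij}|^\tau\le1$.

**Assumption 2.** One of the following holds.

(F) *Fixed common design.* $N_i=N$, $T_{ij}=(j-1/2)/N$, and $Nb$ exceeds a sufficiently large constant. In this case put $\rho=1$.

(R) *Random independent design.* The $T_{ij}$ are i.i.d. with a density $\rho$ taking values in $[c_\rho^{-1},c_\rho]$.

Bounds equal to one are only a normalization. As in [24], let $\tau_1=\sum_iN_iw_i^2$ and $\tau_2=\sum_iN_i(N_i-1)w_i^2$. Put
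$$V=\Big\{\frac{\tau_1\log(1/b)}b\Big\}^{1/2}+\frac1b\Big(\sum_iN_iw_i^\tau\Big)^{1/\tau}.$$
Let $\mathcal E=\{D(\nu-\rho\,dx)\le c_0\}$. This event depends only on the design, and $\widehat\mu$ is unique on it.

**Lemma 3.1.** *Under (F), $\mathcal E$ always holds. Under (R), $\mathbb P(\mathcal E^c)\preceq V$.*

**Theorem 3.1 (Mean function: $L_2$ convergence).** *Under Assumptions 1 and 2, if $\|\mu\|_{\mathcal H^p}\le1$, then*
$$\mathbb E\big(\|\widehat\mu-\mu\|_{L_2}^21_{\mathcal E}\big)\preceq h^{2(p\wedge m)}+\lambda^2b^{2\{p\wedge(q+1/2)\}-4q}+\tau_1/b+\tau_2 .$$

For $p\ge q+1/2$ the second term is $\lambda^2b^{1-2q}$, against $\lambda^2b^{-2q}$ in Theorems 3.1 and 3.3 of [24]. The extra half order is familiar from the boundary bias of smoothing splines [19].

**Theorem 3.2 (Mean function: exact order of the uniform risk).** *Suppose that Assumptions 1 and 2 hold and $\|\mu\|_{\mathcal H^p}\le1$.*

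*(a) We have $\mathbb E(\|\widehat\mu-\mu\|1_{\mathcal E})\preceq\beta+V+\{\tau_2\log(1/b)\}^{1/2}$.*

*(b) Fix the design law and $\alpha\in(0,1]$. Let $\mathcal P$ consist of all such models with $\mathbb E\|X_i\|^2_{\mathcal H^\alpha}\le1$. Then*
$$\mathbb P(\mathcal E)\,(\beta+V+\tau_2^{1/2})\ \preceq\ \sup_{\mathcal P}\mathbb E\big(\|\widehat\mu-\mu\|1_{\mathcal E}\big)\ \preceq\ \beta+V+\tau_2^{1/2}.$$

By Lemma 3.1, $\mathbb P(\mathcal E)\to1$ whenever the rate tends to zero, so no further condition on the knots or weights is needed.

Assumption 5 or 8 of [24] bounds the second term of $V$ by a multiple of $b^{-1}n^{1/\tau-1}$, and bounds this in turn by the last term of (1.1). So (a) recovers (1.1) in probability. The lower bound for this term uses identically distributed errors when the weights are equal, and subject-dependent error laws otherwise.

As an example, take (R) with $N_i=N$, $w_i=(nN)^{-1}$ and $p\le m\wedge q$. Then $\beta\simeq b^p$, and the minimum over $b$ of the rate in (b) has order
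$$\Big\{\frac{\log(nN)}{nN}\Big\}^{p/(2p+1)}+(nN)^{-(1-1/\tau)p/(p+1)}+n^{-1/2}.$$
The first term dominates the second exactly when $\tau\ge2+1/p$. Chen and Christensen [7] showed that this many moments suffice for unpenalized regression splines. Here they suffice for every $N$, whereas Assumption 8 of [24] requires $\tau\ge2p/(p-1)$ at the optimal bandwidth for dense data. For bounded $N$ they are also necessary: if $\tau<2+1/p$, no non-random $(K,\lambda)$ with $\mathbb P(\mathcal E)\to1$ attains the rate of Stone [20] in maximal risk.

## 4. Asymptotic properties of the covariance function estimator

**Assumption 3.** $N_i\ge2$, $\mathbb E\|X_i\|^{2\tau}\le1$ and $\|\sigma\|_{\mathcal H^p}\le1$. In the critical case under (F), also $Nh\ge1$.

Let $\widetilde\tau_k=\sum_iv_i^2N_i(N_i-1)\cdots(N_i-k)$ for $k=1,2,3$. Set $\kappa=\log(eb/h)$ in the critical case and $\kappa=1$ otherwise, and define
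$$\widetilde V=\Big\{\Big(\frac{\widetilde\tau_1}{b^2}+\frac{\widetilde\tau_2}b\Big)\log\frac1b\Big\}^{1/2}+\frac\kappa{b^2}\Big(\sum_iN_i^2v_i^\tau\Big)^{1/\tau}+\frac1{b^{1/2+2/\tau}}\Big(\sum_iN_i^{3\tau/2}v_i^\tau\Big)^{1/\tau}.$$

**Theorem 4.1 (Covariance function: uniform convergence).** *Suppose that Assumptions 1–3 hold, $\widetilde V\to0$, and $\|\widehat\mu-\mu\|=O_{\mathbb P}(U_n)$ with $U_n\le1$. For both the additive and the sandwich penalty,*
$$\|\widehat\sigma-\sigma\|=O_{\mathbb P}\big[U_n+\beta+\widetilde V+\{\widetilde\tau_3\log(1/b)\}^{1/2}\big].$$
*If $\mathbb E\|X_i\|^4_{\mathcal H^\alpha}\le1$ for some $\alpha\in(0,1]$, the last term can be replaced by $\widetilde\tau_3^{1/2}$.*

When $\kappa=1$, Assumption 12 or 14 of [24] makes the last two terms of $\widetilde V$ of order at most $b^{-2}n^{1/\tau-1}$, and hence at most the variance term in that paper. Its covariance rates therefore extend to additive penalties. Only $\tau$ moments of the errors are used, instead of $2\tau$.

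**Theorem 4.2 (Covariance function: optimality under random independent design).** *Assume (R) with $N_i=N\ge2$, where $N$ may depend on $n$ in any way. Consider the models satisfying Assumptions 1 and 3 and $\mathbb E\|X_i\|^4_{\mathcal H^\alpha}\le1$. Put*
$$r_n=\Big(\frac{\log n}{nN^2}\Big)^{p/(2p+2)}+\Big(\frac{\log n}{nN}\Big)^{p/(2p+1)}+n^{-1/2}.$$

*(a) Take equal weights, $p\le m\wedge q$, $b\simeq r_n^{1/p}$, $\tau\ge2+2/p$ and $U_n\preceq r_n$. In the critical case assume also $\tau>2+2/p$ and $\log K=O(\log n)$. Then $\|\widehat\sigma-\sigma\|=O_{\mathbb P}(r_n)$.*

*(b) If $\alpha<p/2$, then $\liminf_n\inf_{\widetilde\sigma}\sup\mathbb P(\|\widetilde\sigma-\sigma\|\ge cr_n)>0$ for some $c>0$. The infimum is over all estimators and the supremum is over these models with $\mu=0$.*

If $\|\mu\|_{\mathcal H^p}\le1$, Theorem 3.2 with the same $b$ supplies $U_n\preceq r_n$, and (a) is then uniform over the models. Table 1 lists the three regimes. The middle one has no counterpart in the Hilbert–Schmidt rate of [27]. It is the analogue of the regime found in [3] for common designs.

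**Table 1.** Optimal uniform rates for the covariance function under (R)

| Case | $N$ | Rate |
|---|---|---|
| Sparse | $N\preceq(n/\log n)^{1/(2p)}$ | $\{\log n/(nN^2)\}^{p/(2p+2)}$ |
| Intermediate | $(n/\log n)^{1/(2p)}\preceq N\preceq n^{1/(2p)}\log n$ | $\{\log n/(nN)\}^{p/(2p+1)}$ |
| Dense | $n^{1/(2p)}\log n\preceq N$ | $n^{-1/2}$ |

## Appendix: Technical proofs

### A.1. Proofs of theorems

**Notation.** We use standard properties of B-splines [10]. They are nonnegative, sum to one, and satisfy $\|\mathbf B'\theta\|\simeq\|\theta\|_\infty$ and $\|\mathbf B'\theta\|_{L_2}^2\simeq h^d\|\theta\|_2^2$. Let
$$s=b/h,\qquad s_t=b_t/h,\qquad F_t=e^{-tW^{-1}A}W^{-1},\qquad F_{\mathbf t}=\textstyle\bigotimes_jF_{t_j}.$$
The matrix $F_t$ is symmetric and $F_{t+u}=F_tWF_u$. The Laplace transform formula for a resolvent gives, for both penalties,
$$R=\int F_{\mathbf t}\,d\Pi.\tag{A.1}$$
The lemmas used below are proved in Section A.2 and do not depend on the theorems.

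**Proof of Theorem 2.1.** For $t_0\in(0,1)$, let $R_*$ be the part of (A.1) over $\{\min_jt_j\le t_0\}$, and let $F_*=F_{t_0}^{\otimes d}$. The exponential law is memoryless, so for some $c_*\in(0,1)$,
$$R=R_*+c_*F_*\mathbf WR=R_*+c_*R\mathbf WF_*.\tag{A.2}$$
Lemma A.1 gives $\|R\|_\infty+\|F_*\|_\infty\preceq1$ and $\|R_*\|_\infty\preceq t_0$. Dependence of constants on $t_0$ will be shown explicitly. Put $S_\zeta=M_\zeta-\mathbf W$, so that $RH_\zeta=I+RS_\zeta$.

*Step 1: the measure $\varrho$.* We show that
$$\|\theta\|_\infty\preceq\|RH_\varrho\theta\|_\infty.\tag{A.3}$$
The matrix $S_\varrho$ has bounded entries, which vanish unless their multi-indices are within a fixed distance. The smallest eigenvalue of $H_\varrho$ is bounded below. With $T=RS_\varrho$, it follows that $(I+T)^{-1}=I-H_\varrho^{-1}S_\varrho$ is bounded on $\ell_2$.

By (A.1), (2.3) and Lemma A.1, the array $|T_{ll'}|(1+|l-l'|/s)^d$ has bounded row and column sums. Fix a multi-index $k$, and let $\Phi$ be diagonal with entries $\phi_l=(1+\varepsilon|l-k|/s)^{-d}$, where $0<\varepsilon<1$. Then
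$$|\phi_l/\phi_{l'}-1|\le\varepsilon(1+|l-l'|/s)^d .$$
Schur's test gives $\|\Phi T\Phi^{-1}-T\|_{\rm op}\preceq\varepsilon$. Fix $\varepsilon$ small enough that $I+\Phi T\Phi^{-1}$ also has a bounded inverse on $\ell_2$. For $u=(I+T)\theta$ we obtain
$$\|\Phi\theta\|_2\preceq\|\Phi u\|_2\preceq s^{d/2}\|u\|_\infty .$$
Since $t_0^{1/2}s\le s_{t_0}\le s$, Lemma A.1 and the Cauchy–Schwarz inequality yield
$$|(F_*S_\varrho\theta)_k|\le C(t_0)s^{-d}\sum_le^{-\gamma|k-l|/s}|\theta_l|\le C(t_0)s^{-d/2}\|\Phi\theta\|_2\le C(t_0)\|u\|_\infty .$$
This holds for every $k$. By (A.2), $\theta=u-R_*S_\varrho\theta-c_*R\mathbf WF_*S_\varrho\theta$, so $\|\theta\|_\infty\le C(t_0)\|u\|_\infty+Ct_0\|\theta\|_\infty$. A small $t_0$ gives (A.3).

*Step 2: the measure $\nu$.* Let $\zeta=\nu-\varrho$ and $D=D(\zeta)\le1$, and choose $t_0$ afresh. Since $|\zeta|\le\nu+\varrho$, both $\Omega_\nu$ and $\Omega_{|\zeta|}$ are at most $C+\Omega_\zeta$. Lemma A.2 therefore gives
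$$\|RE\|_\infty\preceq1,\qquad\|R_*E\|_\infty\preceq t_0+D,\qquad E\in\{M_\zeta,S_\nu\}.\tag{A.4}$$
If all $t_j\le t_0$, splitting boxes shows that $\Omega_\zeta(t_0,\dots,t_0)\le2^d\Omega_\zeta(\mathbf t)$. This set of $\mathbf t$ has probability at least $(t_0/2)^d$. Hence Lemma A.2 also gives $\|F_*M_\zeta F_*\|_\infty\preceq t_0^{-d}D$.

Two applications of (A.2) show that
$$RM_\zeta RS_\nu=(RM_\zeta)(R_*S_\nu)+c_*\big\{(R_*M_\zeta)F_*+c_*R\mathbf W(F_*M_\zeta F_*)\big\}\mathbf W(RS_\nu).$$
Thus $\|RM_\zeta RS_\nu\|_\infty\preceq t_0+t_0^{-d}D$. For $u=RH_\nu\theta=\theta+RS_\nu\theta$ we have
$$RH_\varrho\theta=u-RM_\zeta u+RM_\zeta RS_\nu\theta .$$
By (A.3), $\|\theta\|_\infty\preceq\|u\|_\infty+(t_0+t_0^{-d}D)\|\theta\|_\infty$. Choosing first $t_0$ and then $c_0$ small gives $\|\theta\|_\infty\preceq\|RH_\nu\theta\|_\infty$. The reverse inequality follows from (A.4). This proves invertibility and (2.1).

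*Step 3: the error bound.* Extend $f$ to $\mathbb R^d$ with comparable Hölder norm. The usual quasi-interpolant $f^*=\mathbf B'\theta^*$ has coefficients $\theta_k^*=g(kh)$, where $g=\sum_ic_if(\cdot+ih)$ is a fixed finite combination with $\sum_ic_i=1$. It reproduces polynomials of coordinate degree below $m$, so $\|f-f^*\|\preceq h^{p\wedge m}$. The normal equations give
$$\widehat\theta-\theta^*=H_\nu^{-1}\big(y_{\eta-f\nu}+y_{(f-f^*)\nu}-\mathbf A\theta^*\big).\tag{A.5}$$
By (2.1), (A.1) and Lemma A.2, the first two terms contribute at most constant multiples of $D(\eta-f\nu)$ and $h^{p\wedge m}$.

For the third term, use $I-F_tW=\int_0^tF_uA\,du$. Lemma A.1 gives $\|F_u\Delta_q'\|_\infty\preceq s_u^{-q}$, and (2.3) gives $\int_0^ts_u^{-q}du\preceq(1+t)s^{-q}$. Telescoping over coordinates in $R\mathbf A=\int(I-\bigotimes_jF_{t_j}W)\,d\Pi$ yields
$$\|R\mathbf A\theta\|_\infty\preceq\min\Big\{\|\theta\|_\infty,\ \lambda(bh)^{-q}\max_j\|\Delta_q^{(j)}\theta\|_\infty\Big\},\tag{A.6}$$
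where $\Delta_q^{(j)}$ acts in coordinate $j$. As $\|\Delta_q^{(j)}\theta^*\|_\infty\preceq h^{p\wedge q}$, this proves $\|R\mathbf A\theta^*\|_\infty\preceq\lambda b^{(p\wedge q)-2q}$ when $p\ge q$ or $b=h$.

Otherwise $p<q$ and $\lambda=b^{2q}$. Convolution at scale $b$ with a smooth kernel of order $q$ splits $g$ into a part with $q$th derivatives $O(b^{p-q})$ and a part of size $O(b^p)$. Applying the two bounds in (A.6) to the two parts gives $O(b^p)=O(\lambda b^{p-2q})$. This proves (2.2). □

**Proof of Lemma 3.1.** Under (F), $\omega_{\nu-dx}(b)\le1/N$, so (2.4) gives $D(\nu-dx)\preceq1/(Nb)$. Under (R), apply Lemma A.3 with $z_{ij}=1$ and Markov's inequality. □

**Proof of Theorem 3.1.** On $\mathcal E$, (2.1) bounds the spectral radius of $(RH_\nu)^{-1}$. Hence $H_\nu-c(I+A)$ is positive semidefinite for some $c>0$, and
$$\|B'H_\nu^{-1}y\|_{L_2}^2\preceq h\,y'H_\nu^{-1}y\preceq h\,y'Ry .$$
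We apply this to the first and third terms of (A.5). The second was bounded in Step 3.

Let $Q=\mathbb E\nu$ and $\mathcal K(x,\tilde x)=h^{-1}B(x)'RB(\tilde x)$. Lemma A.1 gives $|\mathcal K|\preceq1/b$. Lemma A.2, applied to the measure $\operatorname{sign}\{\mathcal K(x,\cdot)\}Q$, gives $\int|\mathcal K(x,\cdot)|\,dQ\preceq1$. For $y=y_{\eta-\mu\nu}$ and either design, separating $j=k$ from $j\ne k$ gives
$$\mathbb E(h\,y'Ry)\preceq\sum_iw_i^2\sum_{j,k}\mathbb E|\mathcal K(T_{ij},T_{ik})|\preceq\tau_1/b+\sum_iN_i^2w_i^2\preceq\tau_1/b+\tau_2 .$$

For the third term, Step 3 suffices if $p\le q$. Otherwise let $r=(p-q)\wedge\frac12$ and $z=\Delta_q\theta^*$. Then $z_k=h^qg_1(kh)$ with $\|g_1\|_{\mathcal H^r}\preceq1$. Let $\bar g_1$ be the moving average of $g_1$ over windows of length $b$, and put
$$\bar z_k=h^q\bar g_1(kh)\min\{1,k/s,(K-q+1-k)/s\},\qquad0\le k\le K-q+1 .$$
The averaging error is $O(b^r)$, the slope of $\bar g_1$ is $O(b^{r-1})$, and the cutoff affects $O(s)$ entries. Therefore
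$$\|z-\bar z\|_2+s\Big\{\sum_k(\bar z_k-\bar z_{k-1})^2\Big\}^{1/2}\preceq h^q(h^{-1/2}b^r+s^{1/2})\preceq h^{q-1/2}b^r .$$
Summation by parts in the $\bar z$ term, followed by (A.9) below, gives for every $\varphi$
$$|z'\Delta_q\varphi|\preceq h^{q-1/2}b^r\big(\|\Delta_q\varphi\|_2+s^{-1}\|\Delta_{q-1}\varphi\|_2\big)\preceq h^{q-1/2}b^rs^{-q}\{\varphi'(I+A)\varphi\}^{1/2}.$$
Since $\varphi'A\theta^*=\lambda h^{-2q}z'\Delta_q\varphi$, duality gives $h(A\theta^*)'R(A\theta^*)\preceq\lambda^2b^{2r-2q}$. □

**Proof of Theorem 3.2.** In the notation of Lemmas A.3 and A.4,
$$\eta-\mu\nu=\{\nu^e-\mathbb E(\nu^e\mid X)\}+\bar Z\,\mathbb E\nu,\qquad\sum_i\pi_i^2=\tau_1+\tau_2 .$$
These lemmas and (2.2) give both upper bounds.

For the lower bound, fix a design in $\mathcal E$. We exhibit finitely many models in $\mathcal P$, not depending on the design, whose conditional risks add up to at least a multiple of $\beta+V+\tau_2^{1/2}$. We use
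$$|\varphi'y|\le\|(I+A)\varphi\|_1\|Ry\|_\infty.\tag{A.7}$$
Let $\psi\ge0$ be smooth, supported in $[-3/4,3/4]$, with $\sum_{i\in\mathbb Z}\psi(\cdot-i)=1$. It equals one on $[-1/4,1/4]$. Put $k_0=\lceil8(m+q)s\rceil$. Since $b$ is small, $2k_0\le K-q$. Below, $c$ is a small constant.

*Bias.* Take $X_i=0$ and $\epsilon_{ij}=0$. On $[0,h]$ the estimator is a polynomial of degree below $m$. So the error is at least a multiple of $h^{p\wedge m}$ for $\mu(x)=ch^p\sin(x/h)$ if $p\le m$, and for $\mu(x)=cx^m$ if $p>m$.

Next take $\mu(x)=cx^q$ if $p>q$, and $\mu(x)=cb^p\chi(x/b)$ otherwise. Here $\chi$ is smooth, compactly supported, and equal to $x^q$ on a sufficiently large fixed interval around zero. Then $(\Delta_q\theta^*)_k=c\,q!\,h^qb^{(p\wedge q)-q}$ for $k\le2k_0$.

Let $\varphi$ vanish beyond $2k_0$ and solve $(\Delta_q\varphi)_k=\psi(k/k_0-1)$. Repeated summation gives $\|\varphi\|_1\preceq s^{q+1}$. The smooth sequence $\psi(k/k_0-1)$ vanishes outside $1\le k\le K-q$, so $\|\Delta_q'\Delta_q\varphi\|_1\preceq s^{1-q}$. As $\lambda h^{-2q}\le s^{2q}$, we get $\|(I+A)\varphi\|_1\preceq s^{q+1}$. On the other hand, $\varphi'A\theta^*\simeq\lambda h^{-q}s\,b^{(p\wedge q)-q}$. Now (A.7), (2.1) and (A.5) give
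$$\lambda b^{(p\wedge q)-2q}\preceq\|RA\theta^*\|_\infty\preceq\|\widehat\mu-\mu\|+h^{p\wedge m}.$$
The two models together account for $\beta$.

*Test functions.* From now on $\mu=0$. Let $J=\lfloor K/k_0\rfloor\simeq1/b$ and $\varphi^{(l)}_k=\psi(Jk/K-l)$ for $0\le l\le J$. As a sequence on $\mathbb Z$, each $\varphi^{(l)}$ is constant within distance $2q$ of $0$ and of $K$. So $\Delta_q'\Delta_q\varphi^{(l)}$ consists, up to sign, of full differences of order $2q$, and $\|(I+A)\varphi^{(l)}\|_1\preceq s$. With $f_l=B'\varphi^{(l)}$, (A.7) and (2.1) give
$$\max_l\Big|\sum_{i,j}w_iY_{ij}f_l(T_{ij})\Big|\preceq b\,\|\widehat\mu\|.\tag{A.8}$$
The $f_l$ are nonnegative and sum to one, and those with indices of equal parity have disjoint supports. Hence $\max_lf_l\ge1/2$ and $\sum_lf_l^2\ge1/2$ everywhere.

*Gaussian errors.* Take $X_i=0$ and $\epsilon_{ij}\sim N(0,c^2)$. For one parity, the sums in (A.8) are independent Gaussian variables whose variances $a_1\ge a_2\ge\cdots$ total at least $c^2\tau_1/4$. If $\mathcal M$ is their expected absolute maximum, then $a_k\log(k+1)\preceq\mathcal M^2$ for each $k$. Summing over $k\le J+1$ gives $\tau_1\preceq\mathcal M^2J/\log J$. This accounts for the first term of $V$.

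*Heavy tails.* Take $X_i=0$ and $w_*=(\sum_iN_iw_i^\tau)^{1/\tau}$. Let $\epsilon_{ij}=\pm w_*/w_i$ with probability $(w_i/w_*)^\tau/2$ each, and let it be zero otherwise. Then $\mathbb E|\epsilon_{ij}|^\tau=1$, and some error is nonzero with probability at least $1-e^{-1}$. Condition on the set of nonzero errors, select one of them, and choose $l$ with $f_l(T_{ij})\ge1/2$ at its design point. By Jensen's inequality over the other signs, the left side of (A.8) has expectation at least $w_*/2$. This accounts for the second term of $V$.

*Subject effects.* Take $\epsilon_{ij}=0$ and let each $X_i$ be a constant function with law $N(0,c^2)$. Constants are not penalized, so $\int\widehat\mu\,d\nu=\sum_iN_iw_iX_i$. Hence the risk is at least a multiple of $\tau_2^{1/2}$.

Integrating over the designs in $\mathcal E$ completes the proof. □

**Proof of Theorem 4.1.** Let $\varrho$ have density $\rho\otimes\rho$. Under (R), Lemma A.3 gives $\mathbb ED(\nu-\varrho)\preceq\widetilde V\to0$. Under (F), counting grid points gives $\omega_{\nu-\varrho}(\ell)\preceq\ell/N$ for $\ell\ge1/N$, so $D(\nu-\varrho)\preceq1/(Nb)$. Theorem 2.1 thus applies with probability tending to one.

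Put $\zeta=\nu^e-\mathbb E(\nu^e\mid X)$, and let $\underline T$ denote the design. Then $\mathbb E(\zeta\mid\underline T)=\sigma(\nu-\mathbb E\nu)$, and so
$$\nu^e-\sigma\nu=\zeta-\mathbb E(\zeta\mid\underline T)+\bar Z\,\mathbb E\nu .$$
By Lemma A.3 and Jensen's inequality, $D$ of each of the first two terms has expectation $O(\widetilde V)$. Lemma A.4 bounds the third, with $\sum_i\pi_i^2=2\widetilde\tau_1+4\widetilde\tau_2+\widetilde\tau_3$.

It remains to account for $\widehat\mu$. With $z_{ij}=1+|e_{ij}|$,
$$|\eta-\nu^e|\le(\|\widehat\mu-\mu\|+\|\widehat\mu-\mu\|^2)\,\nu^z .$$
We have $\mathbb E(\nu^z\mid X)\le\sum_i\pi_i(2+\|X_i\|)^2\,\mathbb E\nu$, so Lemma A.3 gives $\mathbb ED(\nu^z)\preceq1+\widetilde V$. Therefore $D(\eta-\nu^e)=O_{\mathbb P}(U_n)$, and (2.2) finishes the proof. □

**Proof of Theorem 4.2.** (a) We have $\beta\preceq b^p$, $\log(1/b)\preceq\log n$ and
$$\frac{\log n}{nN^2}\preceq b^{2p+2},\qquad\frac{\log n}{nN}\preceq b^{2p+1},\qquad\frac1n\preceq b^{2p}.$$
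So $\widetilde\tau_3^{1/2}$ and the first term of $\widetilde V$ are $O(b^p)$. The other two terms have orders $\kappa b^{-2}(nN^2)^{1/\tau-1}$ and $(nNb)^{-1/2}b^{-2/\tau}n^{1/\tau-1/2}$. Both are $O(\kappa b^{2p-(2p+2)/\tau})$, which is $O(b^p)$ under the stated conditions. Apply Theorem 4.1.

(b) We use Fano's bound [21, Theorem 2.5]. Suppose that $J+1\ge3$ parameters are pairwise $2\varepsilon$ apart, and that each law has Kullback–Leibler divergence at most $(\log J)/10$ from the first. Then every estimator errs by at least $\varepsilon$ under one of these laws, with probability bounded below by an absolute constant.

Take Gaussian errors with $\mathbb E|\epsilon_{ij}|^\tau=1$. Let $\psi\ge0$ now be smooth, supported in $(0,1)$, with maximum one. Put $\psi_k=\psi(\cdot/\ell-k)$ for $0\le k\le J=\lfloor1/(2\ell)\rfloor-1$. The variables $\xi,\xi_k$ are standard normal and $c$ is small.

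First let $\ell^{2p+2}=\log n/(nN^2)$ and $X=c\ell^{p/2}\sum_k\xi_k\psi_k$. In model $0$ the $\xi_k$ are independent. In model $k\ge1$, replace $\xi_k$ by $\xi_0$. These models are admissible, since their covariances have Hölder norm $O(c^2)$ and $\|X\|_{\mathcal H^\alpha}\preceq c\ell^{p/2-\alpha}\max_k|\xi_k|$. Moreover,
$$\sigma_k-\sigma_0=c^2\ell^p(\psi_0\otimes\psi_k+\psi_k\otimes\psi_0),$$
so the covariances are $c^2\ell^p$ apart and agree on the diagonal. Given the design, one subject has Gaussian data whose covariance matrix $\Sigma_k$ has eigenvalues bounded below. The symmetrized divergence is
$$\tfrac12\operatorname{tr}\{\Sigma_0^{-1}(\Sigma_k-\Sigma_0)\Sigma_k^{-1}(\Sigma_k-\Sigma_0)\}\preceq\|\Sigma_k-\Sigma_0\|_F^2 .$$
The total divergence is thus $O(c^4nN^2\ell^{2p+2})=O(c^4\log n)$. As $\log n\preceq\log J$, Fano's bound gives the first term of $r_n$.

Next let $\ell^{2p+1}=\log n/(nN)$. In model $k\ge1$ take $X(x)=c\xi\{\psi(2x-1)+\ell^p\psi_k(x)\}$, and omit the second summand in model $0$. The covariances are again at least $c^2\ell^p$ apart. Even if each subject's $\xi$ is revealed, the divergence is $O(c^2nN\ell^{2p+1})=O(c^2\log n)$. This gives the second term.

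Finally, constant Gaussian processes with variances $c^2$ and $c^2(1+n^{-1/2})$ have bounded total divergence. Le Cam's two-point bound gives the third term. □

### A.2. Technical lemmas

**Lemma A.1.** *There is $\gamma>0$ such that, for all $t>0$, all $l$ and $0\le j\le q$,*
$$\max_ke^{\gamma|k-l|/s_t}|(F_t)_{kl}|\preceq s_t^{-1},\qquad\sum_ke^{\gamma|k-l|/s_t}|(\Delta_jF_t)_{kl}|\preceq s_t^{-j}.$$

*Proof.* For $1\le r\le K$, $0\le j\le q$ and $\theta\in\mathbb C^K$,
$$r^j\|\Delta_j\theta\|_2+r^{1/2}\|\theta\|_\infty\preceq[\theta]:=\|\theta\|_2+r^q\|\Delta_q\theta\|_2.\tag{A.9}$$
To see this, take the spline of order $q+1$ on $[0,K-q]$ with integer knots and coefficients $\theta$. Its $j$th derivative has coefficients $\Delta_j\theta$. Apply the Sobolev inequalities on a partition into intervals of length comparable to $r$.

By continuity we may assume $\lambda>0$. Put $r=s_t$, $u=\lambda th^{-2q}$ and $A_0=\Delta_q'\Delta_q$. Suppose first that $u\le h^{-2q}$, so $r^{2q}=1\vee u$. Let $\Gamma$ consist of the arc $|z|=1/u$, $|\arg z|\le3\pi/4$, and the two rays leaving its ends radially. Then
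$$F_t=\frac1{2\pi i}\int_\Gamma e^{uz}(zW+A_0)^{-1}dz,\qquad\int_\Gamma|e^{uz}|\,|dz|\preceq1/u .$$
For $z\in\Gamma$ let $\mathcal N(\theta)^2=|z|\|\theta\|_2^2+\|\Delta_q\theta\|_2^2$. The restrictions on $\arg z$ and $|z|$ give, respectively,
$$\mathcal N(\theta)^2\preceq|\bar\theta'(zW+A_0)\theta|,\qquad[\theta]\preceq u^{1/2}\mathcal N(\theta)\le r^q\mathcal N(\theta).$$
For $u<1$, the second bound uses the boundedness of $\Delta_q$.

Let $Z$ multiply the $k$th entry of a vector by $e^{a(k-l)}$, where $|a|\le2\gamma/r$ and $\gamma\le1$. We have
$$(Z\Delta_1Z^{-1}\theta)_k=e^{-a}(\Delta_1\theta)_k+(e^{-a}-1)\theta_k .$$
The binomial formula and (A.9), together with the bandedness of $W$, give
$$\|(Z\Delta_jZ^{-1}-\Delta_j)\theta\|_2\preceq\gamma r^{-j}[\theta],\qquad\|ZWZ^{-1}-W\|_{\rm op}\preceq\gamma.\tag{A.10}$$
The same holds with $Z^{-1}$ in place of $Z$. Since $ZA_0Z^{-1}=(Z^{-1}\Delta_qZ)'(Z\Delta_qZ^{-1})$, conjugation changes the quadratic form by $O\{\gamma\mathcal N(\theta)^2\}$. For a small fixed $\gamma$ we thus have
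$$\mathcal N(\theta)^2\preceq|\bar\theta'Z(zW+A_0)Z^{-1}\theta| .$$

Let $\mathbf e_l$ be the $l$th unit vector and take $\theta=Z(zW+A_0)^{-1}\mathbf e_l$. The right side is then $|\theta_l|$. Hence $[\theta]^2\preceq u|\theta_l|\preceq ur^{-1/2}[\theta]$, and integration over $\Gamma$ gives
$$[ZF_t\mathbf e_l]\preceq r^{-1/2}.$$
By (A.9) and (A.10), $\|ZF_t\mathbf e_l\|_\infty\preceq r^{-1}$ and $\|Z\Delta_jF_t\mathbf e_l\|_2\preceq r^{-j-1/2}$. Taking $a=\pm2\gamma/r$ and using the Cauchy–Schwarz inequality proves both claims.

If $u>h^{-2q}$, then $r=1/h$ and the exponential weights are bounded. For $\theta=F_t\mathbf e_l$, both $\theta'W\theta$ and $\theta'A_0\theta$ are nonincreasing in $u$. So the bound $[\theta]\preceq r^{-1/2}$ at $u=h^{-2q}$ persists, and (A.9) again gives the claims. □

**Lemma A.2.** *For every finite signed measure $\zeta$,*
$$\|F_{\mathbf t}y_\zeta\|_\infty\preceq\Omega_\zeta(\mathbf t),\qquad\|F_{\mathbf t}M_\zeta\|_\infty\preceq\Omega_{|\zeta|}(\mathbf t),\qquad\|F_{\mathbf t}M_\zeta F_{\mathbf t}\|_\infty\preceq\Omega_\zeta(\mathbf t).$$

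*Proof.* Extend a piecewise polynomial $g$ by zero outside $\mathcal T$, and write $g=\int_0^\infty(1_{\{g>y\}}-1_{\{g<-y\}})\,dy$. The number of components of these level sets integrates to at most $\int|dg|$, and their length integrates to $\int|g|$. Cutting the components into short intervals gives
$$\Big|\int\prod_jg_j(x_j)\,d\zeta\Big|\le\Omega_\zeta(\mathbf t)\prod_j\Big(b_{t_j}\int|dg_j|+\int|g_j|\Big).\tag{A.11}$$
By Lemma A.1, the splines $g_{t,l}=h^{-1}B'F_t\mathbf e_l$ satisfy
$$|g_{t,l}(x)|\preceq b_t^{-1}e^{-\gamma|x-lh|/b_t},\qquad\int e^{\gamma|x-lh|/b_t}\big(b_t|dg_{t,l}|+|g_{t,l}|\,dx\big)\preceq1 .$$
Since $(F_{\mathbf t}y_\zeta)_l=\int\prod_jg_{t_j,l_j}\,d\zeta$, the first claim follows. The second follows from the first, because $M_\zeta\theta=y_{(\mathbf B'\theta)\zeta}$.

For the third, the $(k,l)$ entry is $h^d\int\prod_jg_{t_j,k_j}g_{t_j,l_j}\,d\zeta$. By the last display, the factor in (A.11) belonging to $g_{t,k}g_{t,l}$ is $O(b_t^{-1}e^{-\gamma|k-l|/s_t})$. The entry is therefore at most a multiple of $\Omega_\zeta(\mathbf t)\prod_js_{t_j}^{-1}e^{-\gamma|k_j-l_j|/s_{t_j}}$. Now sum over $l$. □

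In the last two lemmas, Assumptions 1 and 2 hold if $d=1$, and Assumptions 1–3 hold if $d=2$. Conditioning on $X$ means conditioning on all the $X_i$. Given marks $z_{ij}$, let $\nu^z$ be $\nu$ with its masses multiplied by $z_{ij}$ if $d=1$, and by $z_{ij}z_{ik}$ if $d=2$.

**Lemma A.3.** *Let $z_{ij}$ be $1$, $e_{ij}$ or $1+|e_{ij}|$, and let $\zeta=\nu^z-\mathbb E(\nu^z\mid X)$. Then $\mathbb ED(\zeta)\preceq V$ if $d=1$, and $\mathbb ED(\zeta)\preceq\widetilde V$ if $d=2$.*

*Proof.* We need two tools. Let $S=\sum_iZ_i$ be a sum of independent centered elements of a separable Banach space. The Fuk–Nagaev inequality of Einmahl and Li [15, Section 3] implies, for $\tau>2$ and $x>0$,
$$\mathbb P(\|S\|\ge2\mathbb E\|S\|+x)\le\exp\Big(-\frac{x^2}{3\sum_i\mathbb E\|Z_i\|^2}\Big)+Cx^{-\tau}\sum_i\mathbb E\|Z_i\|^\tau .$$
Suppose that each of $J$ such sums has $\mathbb E\|S\|\le\varsigma$, $\sum_i\mathbb E\|Z_i\|^2\le\varsigma^2$ and $\sum_i\mathbb E\|Z_i\|^\tau\le\vartheta$. A union bound and integration give
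$$\mathbb E\max\|S\|\preceq\varsigma\{\log(eJ)\}^{1/2}+(J\vartheta)^{1/\tau}.\tag{A.12}$$
We apply this to suprema over boxes, first over finite families and then by monotone convergence.

Second, let $(T_j,y_j)$ be independent, with $y_j$ in a normed space, and let $\varepsilon_j$ be independent random signs. For an interval $I_0$ and fixed $r\ge1$,
$$\mathbb E\sup_{I\subset I_0}\Big\|\sum_j\big(y_j1_{\{T_j\in I\}}-\mathbb Ey_j1_{\{T_j\in I\}}\big)\Big\|^r\preceq\mathbb E\Big\|\sum_j\varepsilon_jy_j1_{\{T_j\in I_0\}}\Big\|^r.\tag{A.13}$$
This follows by symmetrizing, sorting the $T_j$, and applying Lévy's maximal inequality [11, Chapter 1].

Fix $\ell\le1$, with $\ell\ge1/N$ under (F). Cover $\mathcal T$ by $O(1/\ell)$ intervals of length at most $2\ell$, called cells, so that every interval of length at most $\ell$ lies in a cell. The average $Q$ of the laws of $T_{i1},\dots,T_{iN_i}$ does not depend on $i$, and each cell has $Q$-measure $O(\ell)$. The norm of a measure on a cell, or on a product of cells, means its largest absolute value on a sub-box. With $\Lambda_i=1+\|X_i\|$, we have $\mathbb E(|z_{ij}|^r\mid X,T_{ij})\preceq\Lambda_i^r$ for $r\in\{2,\tau\}$.

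*The case $d=1$.* Given $X$, the summands indexed by $(i,j)$ are independent. By (A.13), (A.12) applies conditionally with
$$\varsigma^2\simeq\ell\sum_iN_iw_i^2\Lambda_i^2,\qquad\vartheta\simeq\ell\sum_iN_iw_i^\tau\Lambda_i^\tau,\qquad J\simeq1/\ell .$$
Take $\ell=b$, average over $X$ by Jensen's inequality, and use (2.4).

*The case $d=2$.* We decouple by a random partition. A sum over $j\ne k$ is four times the average, over all subsets $\mathcal S_i\subset\{1,\dots,N_i\}$, of the sum over $j\in\mathcal S_i$ and $k\notin\mathcal S_i$. By convexity we may fix the subsets. Write
$$\sum_{j\in\mathcal S_i}z_{ij}\delta_{T_{ij}}=\xi_i+\chi_i,$$
where $\chi_i$ is the conditional mean given $X$. Define $\xi_i^c$ and $\chi_i^c$ in the same way from the complement. It suffices to bound
$$\sum_iv_i\,\xi_i\otimes\xi_i^c,\qquad\sum_iv_i\,\xi_i\otimes\chi_i^c,\qquad\sum_iv_i\,\chi_i\otimes\xi_i^c .$$
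Each is a sum of independent centered terms, and the third is symmetric to the second.

Fix cells $I_0,I_1$ and put $n_i=N_i\ell$. By (A.13) and Rosenthal's inequality,
$$\mathbb E(\|\xi_i\|^r\mid X)\preceq\Lambda_i^r(n_i+n_i^{r/2}),\qquad r\in\{2,\tau\}.$$
Also $|d\chi_i/dQ|\preceq N_i\Lambda_i$, so $\|\chi_i\|\preceq n_i\Lambda_i$. The same bounds hold for the complement. Norms of product measures factorize, and $\xi_i,\xi_i^c$ are independent given $X$. So the norm of the $i$th term of each sum has $r$th moment $O\{v_i^r(n_i^2+n_i^{3r/2})\}$.

Put $\varsigma^2=\sum_iv_i^2(n_i^2+n_i^3)\preceq\widetilde\tau_1\ell^2+\widetilde\tau_2\ell^3$. We check that each sum has expected norm $O(\varsigma)$ on $I_0\times I_1$. Apply (A.13) in the first coordinate, conditionally on $X$ and the complementary observations. This replaces $v_i\xi_i$ by
$$c_i=v_i\sum_{j\in\mathcal S_i}\varepsilon_{ij}z_{ij}1_{\{T_{ij}\in I_0\}} .$$
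Given $X$, the $c_i$ are independent and centered, with variances $O(v_i^2n_i\Lambda_i^2)$. A second use of (A.13), given $X$ and the $c_i$, yields $\mathbb E\|\sum_ic_i\xi_i^c\|\preceq(\sum_iv_i^2n_i^2)^{1/2}$. For the other sum,
$$\mathbb E\Big\|\sum_ic_i\chi_i^c\Big\|\le\int_{I_1}\mathbb E\Big|\sum_ic_i\frac{d\chi_i^c}{dQ}\Big|\,dQ\preceq\Big(\sum_iv_i^2n_i^3\Big)^{1/2}.$$
Now (A.12) with $J\simeq\ell^{-2}$ gives
$$\frac{\mathbb E\omega_\zeta(\ell)}{\ell^2}\preceq\Big\{\Big(\frac{\widetilde\tau_1}{\ell^2}+\frac{\widetilde\tau_2}\ell\Big)\log\frac e\ell\Big\}^{1/2}+\frac{(\sum_iN_i^2v_i^\tau)^{1/\tau}}{\ell^2}+\frac{(\sum_iN_i^{3\tau/2}v_i^\tau)^{1/\tau}}{\ell^{1/2+2/\tau}} .$$
Outside the critical case, take $\ell=b$ and use (2.4). In the critical case, take $\ell=b_t$ and integrate against $e^{-t}dt$. By (2.3), the terms with a power of $1/\ell$ below two keep their order at $\ell=b$. For the remaining term, $\int_0^\infty e^{-t}b_t^{-2}dt\preceq b^{-2}\log(eb/h)$. □

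**Lemma A.4.** *For $d=1$ let $Z_i=X_i$ and $\pi_i=N_iw_i$. For $d=2$ let $Z_i=X_i\otimes X_i$ and $\pi_i=N_i(N_i-1)v_i$. Put $\bar Z=\sum_i\pi_i(Z_i-\mathbb EZ_i)$. Then*
$$\mathbb ED(\bar Z\,\mathbb E\nu)\preceq\Big\{\log(1/b)\sum_i\pi_i^2\Big\}^{1/2}.$$
*The logarithm can be omitted if $\mathbb E\|X_i\|_{\mathcal H^\alpha}^{2d}\le1$.*

*Proof.* By symmetrization, replace $\bar Z$ by $Z^\circ=\sum_i\varepsilon_i\pi_iZ_i$, and condition on $X$. Use the scales and cells of the preceding proof. By the inequalities of Minkowski and Khintchine, the integral of $|Z^\circ|$ against $\mathbb E\nu$ over a product of cells has $L_k$ norm
$$O\Big\{k^{1/2}\ell^d\Big(\sum_i\pi_i^2\|Z_i\|^2\Big)^{1/2}\Big\}.$$
Take $k\simeq\log(e/\ell)$ to bound the maximum over the $O(\ell^{-d})$ products. Then average over $X$ and pass from $\omega$ to $D$ as before.

Under the Hölder condition, $Z^\circ$ is conditionally sub-Gaussian for the metric $|x-\tilde x|^\alpha(\sum_i\pi_i^2\|Z_i\|_{\mathcal H^\alpha}^2)^{1/2}$. Dudley's entropy bound gives $\mathbb E\|Z^\circ\|\preceq(\sum_i\pi_i^2)^{1/2}$. Since $D(\mathbb E\nu)\preceq1$, the claim follows. □
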